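\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Logarithmic Storage Cost of Forecast-Free Congestion Control in Fluid Queuing Networks under Markov Weather}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much throughput a network of airways loses when its controller has no weather forecast, and how much storage makes up for the loss. The links are fluid queues with finite storage, and all capacities are switched by one finite irreducible Markov chain. The controller is centralized, knows the chain and the inflows, and may hold and reorder vehicles. We prove that multiplying the storage of every link by $O(\log(1/\varepsilon))$, with no change in capacity, lets a controller without a forecast achieve a fraction $1-\varepsilon$ of the throughput region of a controller that knows the entire future. The constant depends on the weather chain and not on the network. In the worst case over networks the logarithm is necessary, even with an exact forecast over a fixed finite horizon. We also determine exactly the worst-case fraction when no storage is added. For $m$ weather modes it is at least $1/(2m-1)$.
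\end{abstract}

\section{Introduction}

Unmanned aerial vehicles (UAVs) are expected to form dense traffic over cities, in airways whose capacity rises and falls with the weather. An airway holds only a limited number of vehicles. A controller must therefore give this space to some flights and deny it to others before it learns which airways the weather will open next. There are two remedies: predict the weather, or provide more room to wait.

In this paper, we determine the rate of exchange between the two. Our starting point is the model of Zhou, Jin and Sun~\cite{zjs}, in which airways are fluid queues obeying the fundamental diagram of the cell transmission model~\cite{daganzo}. They regard the city as one weather zone and set aside ensemble forecasts in favor of a finite Markov chain. They give stability conditions for single, tandem and merge links, and leave split links, routing and feedback control for later work. We keep their links and their weather, allow arbitrary networks and controls, and ask what the absence of a forecast costs.

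Earlier work on such models bounds the throughput when only the present is known. Jin and Amin~\cite{ja} treat a tandem link with spillback. For acyclic networks with one origin and one destination, Tang and Jin~\cite{tj} attain the expected minimum cut with finite storage and the minimum expected cut with infinite storage. These quantities do not account for the benefit of a given finite amount of storage, which is the resource that a forecast helps to allocate.

Comparison with a decision maker who knows the future is the subject of prophet inequalities~\cite{ks}, including a long-run version for perishable goods~\cite{kssw}. The value of lookahead has been analyzed for admission to a queue~\cite{ssx} and to a loss system~\cite{bray}. The closest network results known to us concern adversarial packet routing. With equal buffers, the guarantees for lines, trees and grids deteriorate polylogarithmically with the size of the network~\cite{akk,em}. Awerbuch, Brinkmann and Scheideler~\cite{abs} obtain a fraction $1-\varepsilon$ of the offline throughput in changing networks, using buffers enlarged in proportion to the path length and to $1/\varepsilon$. Under Markov weather we remove all dependence on the network, and we reduce $1/\varepsilon$ to the optimal order $\log(1/\varepsilon)$.

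Our controllers rely on the ability of a UAV to hover. As in sample-based prophet inequalities~\cite{rww}, we draw an independent sample of the future. We then follow the plan that would be used if the sample were true, and pause whenever the real weather does not permit the next step. More storage lets several plans share the network. This alone leaves a loss of order one over the storage, because the time that the real weather spends in each mode fluctuates like a random walk. The main idea of the paper is to cancel this fluctuation, on every time scale, against the known fluctuations of the samples. The scales are combined by a nonlinear cutoff in the spirit of Bourgain and Brezis~\cite{bb}, so that each costs a constant amount of storage. The matching lower bound uses a telescoping sum of Hellinger affinities~\cite{kakutani} to show that a trajectory is almost linear on most scales, an idea familiar from quantitative differentiation~\cite{dorronsoro}.

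The contributions are the following. They concern centralized control, with no first-in-first-out constraint between classes of vehicles, and stability means that some exponential moment of the queues is bounded on average.
\begin{enumerate}
\item For every weather chain with at least two modes, the storage factor needed to guarantee a fraction $1-\varepsilon$ of the perfect-forecast throughput region in all networks is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. The constants depend only on the chain, and a forecast of fixed finite horizon does not change the order (Theorem~\ref{th:storage}).
\item Without added storage, the largest fraction that can be guaranteed in all networks is a stationary probability of a Markov chain with $m^2$ states. It too is unchanged by a forecast of fixed finite horizon. It is approached by networks with a large ratio of congestion wave speed to free flow speed (Theorem~\ref{th:value}).
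\end{enumerate}

\section{Preliminaries}

We write $|\cdot|$ for the 1-norm and $\|\cdot\|$ for the Euclidean norm. The weather $I(t)$ is an irreducible continuous-time Markov chain on the modes $\{1,\dots,m\}$, where $m\ge2$. It has generator $\Lambda=(\lambda_{ij})$ and steady state distribution $p$, and we put $\lambda_i=-\lambda_{ii}$.

A network $\N$ has finitely many links and finitely many classes of vehicles. Link $e$ has length $\ell_e$, free flow speed $v_e$, congestion wave speed $w_e$ and maximum density $\theta_e$, all positive. Its capacity in mode $i$ is $c_{ei}\ge0$, and this is positive in at least one mode. Class $k$ arrives at constant rate $a_k$ at its own origin $o(k)$, a link with infinite buffer and queue $Q_k$. The class has finitely many routes from its origin to an exit, and may make any movement between consecutive links of these routes.

Let $q_e^k$ be the density of class $k$ on a link $e$ other than an origin. Let $r_e^k$ and $f_e^k$ be the sums of its movement flows into and out of $e$, and let $u_k$ be its flow out of the origin. The controller may choose any nonnegative movement flows such that
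\begin{gather}
f_e^k\le v_eq_e^k,\qquad \sum_k f_e^k\le c_{e,I(t)},\qquad \sum_k r_e^k\le w_e\Big(\theta_e-\sum_kq_e^k\Big),\qquad u_k\le c_{o(k),I(t)},\label{eq:con}\\
u_k\le v_{o(k)}Q_k.\label{eq:origin}
\end{gather}
Conservation of vehicles gives
\begin{equation}\label{eq:dyn}
\ell_e\dot q_e^k=r_e^k-f_e^k,\qquad \dot Q_k=a_k-u_k.
\end{equation}
The tandem and merge flows of~\cite{zjs} are particular choices. Zero flow, meaning that all vehicles hover, is always feasible. For $s\ge1$, the network $s\N$ is obtained by replacing each $\theta_e$ with $s\theta_e$. Its capacities are those of $\N$.

A control has \emph{horizon} $L\in[0,\infty]$ if its flows at time $t$ are determined by the weather up to time $t+L$ and an independent random seed. Thus $L=0$ means no forecast and $L=\infty$ means a perfect forecast. The control may depend on $\N$, $\Lambda$, $a$ and the initial state.

\begin{definition}
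The inflow $a\ge0$ is stabilizable with horizon $L$ if, for every initial mode and every initial state in which no link is full, some control with horizon $L$ and some $\beta>0$ satisfy
\begin{equation}\label{eq:stable}
\limsup_{t\to\infty}\frac1t\int_0^t\E\big[\exp(\beta|Q(\tau)|)\big]\,d\tau<\infty.
\end{equation}
The throughput region $\R_L(\N)$ is the set of $a$ such that $xa$ is stabilizable with horizon $L$ for every $x\in(0,1)$.
\end{definition}

In~\cite{zjs} the exponent is $\beta=1$. We leave it free so that stability does not depend on the unit in which queues are counted.

\section{Main Results}

In this section, we first reduce stability to average admission rates and introduce the network used for both lower bounds. We then treat networks with their original storage and with enlarged storage.

\subsection{Schedules}

A \emph{schedule} is a control for which the origins are inexhaustible, so that $Q$ and (\ref{eq:origin}) are ignored. Let $D_k(t)=\int_0^tu_k$ be its cumulative admissions.

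\begin{proposition}\label{pr:schedule}
(i) If $a$ is stabilizable with horizon $L$, then from the empty state and any initial mode there is a schedule with horizon $L$ such that $\E\sup_{t\le T}|D(t)-at|=o(T)$.

(ii) Suppose that for each $T$ there is a schedule on $[0,T]$ with horizon $L$, started in mode $1$ from a deterministic state that may depend on $T$, and that $\liminf_{T\to\infty}\E D_k(T)/T\ge a_k$ for all $k$. Then $a\in\R_L(\N)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:schedule}.
\end{proof}

\subsection{Corridor Network}

Some modes may be better than others for every link. Let $\preceq$ be a reflexive and transitive relation on the modes. A network \emph{respects} $\preceq$ if $j\preceq i$ implies $c_{ej}\le c_{ei}$ for all $e$. When $\preceq$ is equality, every network respects it.

The \emph{corridor} is an acyclic network whose links have common parameters $v,w,\theta$. Put $c=vw\theta/(v+w)$, choose positive integers $S$, $1/\gamma$ and $N\ge2$, and let $\delta=\gamma/N$. The corridor is a series of $S/\gamma$ sections, each made of $N$ units. A unit is a \emph{trunk} of length $v\delta(1-1/N)$ and constant capacity $c$, which splits into parallel \emph{gates} of length $v\delta/N$. The gates merge into the next trunk, and the last gates lead to the exit. There is one gate for each nonempty upward closed set $A$ of modes, with capacity $c\one\{i\in A\}$ in mode $i$. Hence the corridor respects $\preceq$.

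The \emph{word} of a weather path $J$ is the sequence $W=(W_1,\dots,W_{S/\gamma})$, where
\[
W_r=\{i:\ J(t)\preceq i\text{ for some }t\in[(r-1)\gamma,(r+1)\gamma]\}.
\]
Let $P$ be the law of the word under stationary weather. There is one class for each word with $P(W)>0$. Its origin has capacity $c$, and its only route takes gate $W_r$ throughout section $r$. Each route has length $vS$, and the links have total length at most $vS(1+2^m/N)$.

\begin{proposition}\label{pr:corridor}
Fix $S$, $\gamma$ and $\varepsilon\in(0,1)$. For all large $N$, the inflow $a_W=(1-\varepsilon)cP(W)$ belongs to the region $\R_\infty$ of the corridor.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:corridor}.
\end{proof}

The forecast is used to release, at each moment, the class that will find all its gates open.

\subsection{Network with Original Storage}

Consider the \emph{pair chain} $(I,J)$. Its first coordinate jumps according to $\Lambda$ at all times. Its second coordinate jumps independently according to $\Lambda$ while $J\preceq I$, and is frozen otherwise. This chain is irreducible, since $I$ can move to $J$ and $J$ can then make any of its jumps. Let $\pi$ be its steady state distribution, and define
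\begin{equation}\label{eq:rho}
\rho=\sum_{j\preceq i}\pi(i,j).
\end{equation}

\begin{theorem}\label{th:value}
(i) Every network that respects $\preceq$ satisfies $\rho\,\R_\infty(\N)\subseteq\R_0(\N)$.

(ii) Let $L<\infty$, let $v,w,\theta>0$, and put $\eta=w/(v+w)$. If $x>\rho/(\eta+(1-\eta)\rho)$, then some corridor with these parameters has $x\R_\infty\not\subseteq\R_L$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:value}.
\end{proof}

Letting $w/v\to\infty$ shows that $\rho$ is the best constant valid for all networks that respect $\preceq$, whatever finite horizon is available. The next result evaluates $\rho$ when the capacities are unrestricted, and gives a first bound for added storage. Let $H_{ij}$ be the mean time for the weather to reach $j$ from $i$.

\begin{proposition}\label{pr:formula}
If $\preceq$ is equality, then $1/\rho=m+\sum_{i\ne j}p_i\lambda_{ij}H_{ij}\le2m-1$, with equality exactly when $\Lambda$ is reversible. If $\Lambda$ is reversible, then for every network and every integer $s\ge1$,
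\begin{equation}\label{eq:explicit}
\frac{s}{s+2m-2}\,\R_\infty(\N)\subseteq\R_0(s\N).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:formula}. The inequality for the sum of hitting times is due to Tetali~\cite{tetali}.
\end{proof}

\subsection{Network with Enlarged Storage}

The bound (\ref{eq:explicit}) needs $s$ of order $1/\varepsilon$ to bring the loss down to $\varepsilon$. Our main result shows that the true requirement is exponentially smaller. It does not assume reversibility.

\begin{theorem}\label{th:storage}
There are constants $C_1,C_2>0$, depending only on $\Lambda$, with the following properties.

(i) For every network $\N$, every $\varepsilon\in(0,1/2]$ and every $s\ge C_1\log(1/\varepsilon)$,
\[
(1-\varepsilon)\,\R_\infty(\N)\subseteq\R_0(s\N).
\]

(ii) For every $L<\infty$ and all sufficiently small $\varepsilon$, there is an acyclic network $\N$ for which $(1-\varepsilon)\R_\infty(\N)\subseteq\R_L(s\N)$ implies $s\ge C_2\log(1/\varepsilon)$.
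\end{theorem}
\begin{proof}
See Appendices~\ref{ap:upper} and~\ref{ap:lower}.
\end{proof}

Part (i) is uniform in the numbers of links and classes, the route lengths, the capacities and the original storage. The logarithm can be understood as a count of time scales. Over a period $T$, the time spent in a mode deviates from its mean by about $\sqrt T$. Ignoring this deviation wastes a fraction $1/\sqrt T$ of the capacity, so the controller has to respond on every dyadic scale up to about $\varepsilon^{-2}$. The two parts say that each scale costs a constant multiple of the original storage.

\section{Numerical Examples}

In this section, we evaluate the explicit bounds for the weather of the examples in~\cite{zjs}. Mode $1$ is normal and mode $2$ is congested, so $2\preceq1$. The rates are $\lambda_{12}=\mu$ and $\lambda_{21}=1$, and $p_1=1/(1+\mu)$.

\subsection{Transition Intensity}

The second coordinate of the pair chain is frozen only in state $(2,1)$, and it spends a fraction $p_1$ of its running time in mode $1$. Hence $\pi(2,1)=1-\rho$, $\pi(1,1)=\rho p_1$ and $\pi(1,2)=(1-\rho)p_1$. Balance at $(1,1)$ reads $2\mu\rho p_1=(1-\rho)(1+p_1)$, which gives $\rho=(2+\mu)/(2+3\mu)$.
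\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Transition intensity $\mu$ & $0.25$ & $0.5$ & $1$ & $2$ & $4$\\ \hline
Fraction of normal weather $p_1$ & $0.800$ & $0.667$ & $0.500$ & $0.333$ & $0.200$\\ \hline
Guaranteed fraction $\rho$ & $0.818$ & $0.714$ & $0.600$ & $0.500$ & $0.429$\\ \hline
\end{tabular}
\end{center}
The guarantee stays above $1/3$ however rare normal weather becomes.

\subsection{Storage}

Every chain with two modes is reversible, so (\ref{eq:explicit}) guarantees the fraction $s/(s+2)$ for every $\mu$. This is $2/3$ for $s=4$ and $0.9$ for $s=18$. The constant $C_1$ produced by our proof is large, so (\ref{eq:explicit}) is the more useful bound at moderate accuracy.

\section{Conclusion}

In this paper, we compared weather forecasts with storage in fluid queuing networks driven by one finite Markov chain. In the worst case over networks, a storage factor of order $\log(1/\varepsilon)$ is necessary and sufficient to come within a fraction $\varepsilon$ of a perfect forecast. Without added storage, the exact guarantee is (\ref{eq:rho}). Our controllers are centralized and let classes overtake one another, and we make no claim about their computational cost. Our lower bounds use many classes with fixed routes. The best constants in Theorem~\ref{th:storage}, and its analogues for first-in-first-out links or a single class, remain open.

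\appendix
\section{Proofs}

Symbols introduced within a proof are local to it. By the definition of the regions, to prove $x\R_\infty(\N)\subseteq\R_0(s\N)$ it is enough to show $xa\in\R_0(s\N)$ for every $a$ that is stabilizable in $\N$ with infinite horizon.

\subsection{Proof of Proposition~\ref{pr:schedule}}\label{ap:schedule}

For (i), start a stabilizing control from the empty network, so that $D(t)=at-Q(t)$. Since $|Q|$ is Lipschitz, $\exp(\beta\sup_{t\le T}|Q(t)|)$ is at most a constant times $\int_0^{T+1}\exp(\beta|Q|)\,dt$. By (\ref{eq:stable}) and Jensen's inequality, $\E\sup_{t\le T}|Q(t)|=O(\log T)$.

We prove (ii) in three steps.

\emph{Steering.} Call a state $q$ interior if no link is full and each class has positive density on every link of its routes. Let $\mathcal K$ be a compact convex set of interior states. We claim that a schedule with horizon $0$ can take any $q\in\mathcal K$ to any $q'\in\mathcal K$, in a time that has a uniformly bounded exponential moment.

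Sending class $k$ along the initial part of a route, up to link $e$, raises only $q_e^k$. Sending it along a whole route changes nothing. A signed combination of initial parts, plus a large multiple of all whole routes, therefore gives bounded nonnegative amounts on the movements that turn $q$ into $q'$. Divide these amounts into many equal rounds, and make the movements one at a time. The state then stays in a fixed compact set of interior states. There a movement can proceed at a fixed small rate whenever its sending link has positive capacity. The number of movements and their running times are bounded, which proves the claim.

\emph{Cycles.} Fix $\varepsilon\in(0,1/2)$ and an interior state $q^\circ$. In the given schedule, multiply the flows by $1-\varepsilon$ and replace the state $q$ by $\varepsilon q^\circ+(1-\varepsilon)q$. By convexity of (\ref{eq:con}) this is a schedule, and its states lie in a set $\mathcal K$ that does not depend on $T$.

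A cycle starts in mode $1$ and runs this schedule for time $T$, with any weather after time $T$ replaced by a simulated continuation. It then steers back to its initial state and waits for mode $1$. Successive cycles are independent and identically distributed. The duration $\Theta$ of a cycle has mean $T+O(1)$ and an exponential moment, and its admissions $A$ are bounded. Put $b=(1-2\varepsilon)a$, and fix $T$ so large that $\E[b_k\Theta-A_k]<0$ whenever $a_k>0$.

\emph{Actual flows.} Mark the scheduled quantities with hats. Before the first cycle, steer from an interior state $\hat q(0)\ge q(0)$ and wait for mode $1$. We use the standard device of treating missing vehicles as dummies. Multiply each scheduled flow of class $k$ out of $e$ by $q_e^k/\hat q_e^k$, and each flow out of its origin by $\min\{1,v_{o(k)}Q_k/\hat u_k\}$. Then $\hat q-q$ solves a linear system with nonnegative off-diagonal coefficients and nonnegative input. Hence $q\le\hat q$, and the actual flows satisfy (\ref{eq:con}) and (\ref{eq:origin}).

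Under inflow $b$ we have $\dot Q_k=b_k-\hat u_k$ whenever $Q_k$ exceeds a fixed level $\bar q$. Its values $Z_n$ at the starts of cycles therefore satisfy
\[
Z_{n+1}\le\max\{Z_n+b_k\Theta_n-A_{nk},\ \bar q+b_k\Theta_n\},
\]
where $(\Theta_n,A_n)$ is independent of $Z_n$. If $a_k>0$ and $\beta$ is small, then $\E e^{\beta(b_k\Theta-A_k)}<1$, and so $\sup_n\E e^{\beta Z_n}<\infty$. Cycle $n$ contributes at most $\Theta_ne^{\beta(Z_n+b_k\Theta_n)}$ to $\int e^{\beta Q_k}$, and at most $1+t/T$ cycles start before time $t$. This proves (\ref{eq:stable}) for $Q_k$. If $a_k=0$, then $Q_k$ is nonincreasing. H\"older's inequality gives (\ref{eq:stable}) for $|Q|$ with a smaller $\beta$.

\subsection{Proof of Proposition~\ref{pr:corridor}}\label{ap:corridor}

During the slot $[n\gamma,(n+1)\gamma]$, admit only the class given by the word of $I(n\gamma+\cdot)$. Use a fixed admission profile that vanishes at the ends of the slot, has height at most $(1-\varepsilon/2)c$ and mean $(1-\varepsilon)c$, and is Lipschitz with some constant $B$.

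Let each link $e$ delay each class by exactly $\delta_e=\ell_e/v$. A class with inflow $g(t)$ then has outflow $g(t-\delta_e)$. If it starts from density $B\delta_e/v$, its density $q$ satisfies
\[
vq(t)=B\delta_e+\frac1{\delta_e}\int_{t-\delta_e}^tg\ \ge\ g(t-\delta_e).
\]
This is the sending constraint. All classes reach a link after the same delay, so its total flows are at most $(1-\varepsilon/2)c$. Neither $B$ nor the number of classes depends on $N$. For large $N$ the total density is thus at most $c/v$, and the link can receive $w(\theta-c/v)=c$.

Flow admitted in slot $n$ crosses section $r$ during $[(n+r-1)\gamma,(n+r+1)\gamma]$, when its gates are open by the choice of the word. The schedule is therefore feasible. Class $W$ is admitted at long-run mean rate $(1-\varepsilon)cP(W)$, and Proposition~\ref{pr:schedule}(ii) applies.

\subsection{Proof of Theorem~\ref{th:value}}\label{ap:value}

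First we prove (i). Draw an independent weather path $J$, and let $(\tilde q,\tilde f,\tilde D)$ be the state, flows and admissions of the schedule of Proposition~\ref{pr:schedule}(i) under $J$. Define a clock by $\sigma(0)=0$ and
\begin{equation}\label{eq:clock}
\dot\sigma(t)=\one\{J(\sigma(t))\preceq I(t)\}.
\end{equation}
The state $\tilde q(\sigma(t))$ and the flows $\dot\sigma(t)\tilde f(\sigma(t))$ satisfy (\ref{eq:con}) under $I$, because the network respects $\preceq$. They form a schedule with horizon $0$. The process $(I(t),J(\sigma(t)))$ is the pair chain, so $\sigma(T)/T\to\rho$ almost surely. Since $\sigma(T)\le T$, we get $\E\tilde D(\sigma(T))=\rho aT+o(T)$. Proposition~\ref{pr:schedule}(ii) completes the proof of (i).

For (ii), take $a$ from Proposition~\ref{pr:corridor}. Suppose that $x'a$ is stabilizable with horizon $L$, and consider the schedule of Proposition~\ref{pr:schedule}(i).

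\emph{Tagged vehicles.} Given the weather and the seed, let an admitted vehicle of class $k$ leave link $e$ at random, at rate $f_e^k/(\ell_eq_e^k)$, with $0/0=0$. The mean occupancies of these vehicles solve the same linear equations as the fluid, so the two agree. The rate is at most $v/\ell_e$, and it is zero when the link is closed.

Call a vehicle \emph{free} if it has rate $v/\ell_e$ whenever its link is open. Couple the two kinds by one unit exponential variable per link, which the integrated rate must reach. By induction along the route, a tagged vehicle is never ahead of a free one, and a free vehicle that starts later never finishes earlier.

\emph{Occupancy.} Fix an integer $L'>L$, take $S>L'$, and call the sections after the first $L'/\gamma$ the tail. Let $T_W$ be the time that a free vehicle of class $W$ needs to cross the tail. Let $b_N$ be the probability that its stays on trunks before the tail add up to at least $L$. This event is independent of the weather, and $b_N\to1$. On it, the vehicle enters the tail no earlier than the end of the forecast available at its admission. Conditionally on the information available then, its mean trip time is therefore at least $\tau_W=b_N\min_i\E_iT_W$, where $i$ is the initial mode.

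A vehicle admitted before time $U$ spends at least the smaller of $B$ and its trip time in the network before time $U+B$. On the other hand, (\ref{eq:con}) gives $\sum_kq_e^k\le\theta-\sum_kr_e^k/w$. Multiply this by $\ell_e$, sum over the links and integrate. Dividing by $U$ and letting $U\to\infty$ and then $B\to\infty$ gives
\[
x'(1-\varepsilon)c\,(\bar\tau+vS/w)\le\theta vS(1+2^m/N),\qquad \bar\tau=\sum_WP(W)\tau_W.
\]
Since $c=\eta\theta v$, this says that
\begin{equation}\label{eq:little}
x'(1-\varepsilon)\,(\eta\bar\tau/S+1-\eta)\le1+2^m/N.
\end{equation}

\emph{Crossing time.} Let $W$ be the word of a stationary path $J$ independent of $I$. Let $(j_1,d_1),\dots,(j_n,d_n)$ be the modes and lengths of the sojourns of $J$ within $[L',S]$. Let $\Theta$ be the time that $I$ needs to accumulate, in succession, $d_1$ units of time in modes $\succeq j_1$, then $d_2$ units in modes $\succeq j_2$, and so on. This is the time in which the clock (\ref{eq:clock}) crosses $[L',S]$, so $\Theta/S\to1/\rho$ almost surely. Define $\Theta_\gamma$ in the same way with lengths $d_l-4\gamma$. Induction on $n$ shows that $\Theta_\gamma\uparrow\Theta$ as $\gamma\downarrow0$.

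Fix $I$ and $J$, and let $\gamma$ be small. Sojourn $l$ produces a run of consecutive sections, at least $d_l/\gamma-3$ in number, whose gate is $\{i:i\succeq j_l\}$. Every trunk stay of the free vehicle in this run, except the first, starts in a mode $\succeq j_l$. As $N\to\infty$, these stays add up to at least $d_l-3\gamma-o(1)$ and the longest tends to zero, both in probability. The number of them that contain a jump of $I$ before time $\Theta$ is bounded independently of $N$. So with probability tending to one, either $T_W\ge\Theta$, or the vehicle spends at least $d_l-4\gamma$ in modes $\succeq j_l$ during each run. In both cases $T_W\ge\Theta_\gamma$.

Fatou's lemma, applied for each of the finitely many initial modes, now gives
\[
\liminf_{S\to\infty}\ \liminf_{\gamma\to0}\ \liminf_{N\to\infty}\ \bar\tau/S\ \ge\ 1/\rho.
\]
Choose $x'$ strictly between $\rho/(\eta+(1-\eta)\rho)$ and $x$, and choose $\varepsilon$ small. Then (\ref{eq:little}) fails for suitable $S,\gamma,N$, and so $xa\notin\R_L$.

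\subsection{Proof of Proposition~\ref{pr:formula}}\label{ap:formula}

Draw $s$ independent weather paths, each with its own schedule and clock. Let $J_1,\dots,J_s$ be their current modes, and let $n$ be the number of these equal to $I$. If $n\ge1$, run the first such path and pause the others. The sum of the $s$ states, with the flows of the running schedule, satisfies (\ref{eq:con}) in $s\N$. As in Appendix~\ref{ap:value}, the fraction of $\R_\infty(\N)$ obtained is the long-run mean fraction of time with $n\ge1$. It is enough to compute $\rho_s=\PP(n\ge1)$ under an arbitrary stationary law of $(I,J_1,\dots,J_s)$.

Let $Z=\int_0^\infty(e^{t\Lambda}-\one p)\,dt$ and $G_{ij}=Z_{ij}/p_j$. Then $(\Lambda G)_{ij}=1-\one\{i=j\}/p_j$ and $H_{ij}=G_{jj}-G_{ij}$. Put $\kappa=\sum_{i,j}p_i\lambda_{ij}H_{ij}=-\sum_{i,j}p_i\lambda_{ij}G_{ij}$.

Every function of the state has mean drift zero. For the functions $\sum_lg(J_l)$, this shows that the vector $\PP(I=i,\,n\ge1)$ is invariant for $\Lambda$, so it equals $\rho_sp$. For $\sum_lG_{IJ_l}$, it gives
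\begin{equation}\label{eq:drift}
s-\E[n/p_I]=\rho_s\kappa.
\end{equation}
If $s=1$, then $\E[n/p_I]=m\rho_1$, and hence $1/\rho_1=m+\kappa$. If $\Lambda$ is reversible, then $G$ is symmetric and $\sum_{l<l'}G_{J_lJ_{l'}}$ has drift $\one\{n\ge1\}\,(s-1-(n-1)/p_I)$. Hence $\E[n/p_I]=\rho_s(s-1+m)$, and (\ref{eq:drift}) gives $\rho_s=s/(s-1+m+\kappa)$.

It remains to bound $\kappa$. On the mean-zero subspace of $L^2(p)$, write $-\Lambda=A+B$ with $A$ symmetric positive definite and $B$ antisymmetric. Then $\kappa=\operatorname{tr}\big((A-B)(A+B)^{-1}\big)$. This operator is similar to the Cayley transform of $A^{-1/2}BA^{-1/2}$, which is orthogonal on a space of dimension $m-1$. Thus $\kappa\le m-1$, with equality exactly when $B=0$.

\subsection{Proof of Theorem~\ref{th:storage}(i)}\label{ap:upper}

The following lemma stores a fluctuation with many scales in the correlation between a Lipschitz function and a random sequence. Its constant does not depend on the number of scales.

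\begin{lemma}\label{le:cut}
There is an absolute constant $C_0$ with the following property. Let $E_1,\dots,E_M$ be independent unit exponential variables, where $2^n$ divides $M$. Let $y_1,\dots,y_n$ be $C^2$ functions such that, for all $\tau$,
\[
\sum_{j=1}^ne_j(\tau)^2\le1,\qquad\text{where}\quad e_j(\tau)^2=\sum_{r=0}^22^{(2r-1)j}\,y_j^{(r)}(\tau)^2.
\]
Then there is a random function $\Psi(\tau,z)$, $z=1,\dots,M$, which is $C_0$-Lipschitz in each variable, is bounded by $C_02^n$, and satisfies
\[
\E\Psi(\tau,z)=0,\qquad \frac1M\sum_z\E[\Psi(\tau,z)E_z]=\sum_jy_j(\tau).
\]
Moreover, $\Psi(\tau,\cdot)$ is determined by $E_1,\dots,E_M$ and the values $y_j(\tau),\dot y_j(\tau)$, and it vanishes if all $y_j(\tau)$ do.
\end{lemma}

\begin{proof}
Place $E_z$ at the point $z-1/2$ of $[0,M]$. A $j$-block is a dyadic interval of length $2^j$. For the $j$-block containing $x$, let $\Delta_j(x)$ be the sum of the variables in its left half minus the sum in its right half, and let $\chi_j(x)$ be the sign of $\Delta_j(x)$. Let $\psi_j(x)$ be the distance from $x$ to the nearest multiple of $2^{j-1}$, taken positive on the left half and negative on the right half. Put $\alpha_j=2^{-j/2}y_j$, so that $|\alpha_j^{(r)}|\le2^{-rj}e_j$ for $r=0,1,2$.

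For $j=n,n-1,\dots,1$, define
\begin{align*}
P_j(\tau,x)&=\sum_{l>j}g_l\chi_l\,\big(\alpha_l\psi_l',\ \dot\alpha_l\psi_l\big)\in\mathbb R^2,\\
\gamma_j(\tau,x)&=\min\big\{1,\ (2-\|P_j(\tau,x_j)\|/b)_+\big\},\\
Z_j(\tau)&=\frac{2^{-j/2}}M\sum_z\E\big[(\gamma_j\chi_j\psi_j)(\tau,z-\tfrac12)\,E_z\big],\qquad g_j=\gamma_j/Z_j.
\end{align*}
Here $x_j$ is the left end of the $j$-block containing $x$, $\psi_l'$ is the right derivative, and $b\ge600$ is a constant chosen below. Set $\Psi=\sum_j\alpha_jg_j\chi_j\psi_j$, to be evaluated at $x=z-1/2$.

\emph{Normalization.} The cutoff $\gamma_j$ is a function of the sums over $j$-blocks, and given these sums $\Delta_j$ is symmetric. Conditioning on the sums over half blocks gives $\E[\gamma_j\chi_j\psi_jE_z]=2^{-j}|\psi_j|\,\E[\gamma_j|\Delta_j|]$. The average of $2^{-j}|\psi_j|$ over the points $z-1/2$ of a block lies in $[1/8,1/4]$. Also $\E\Delta_j^2=2^j$ and $\E\Delta_j^4\le6\cdot4^j$, so H\"older's inequality gives $\E|\Delta_j|\ge0.4\cdot2^{j/2}$.

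Suppose that $Z_l\ge1/30$ for all $l>j$. The terms of $P_j$ are orthogonal, by the symmetry just noted, and term $l$ has norm at most $60e_l$. Hence $\PP(\gamma_j<1)\le3600/b^2\le0.01$. By Cauchy--Schwarz, $\E[\gamma_j|\Delta_j|]\ge0.3\cdot2^{j/2}$, and so $Z_j\ge1/30$. By induction the construction is well defined and $0\le g_j\le30$. The two expectations in the lemma follow from the symmetry and from the definition of $Z_j$.

\emph{Main terms.} Fix $(\tau,x)$, and let $j$ be the smallest index with $\gamma_j>0$. It exists because $\gamma_n=1$. Then $\|P_j(\tau,x_j)\|<2b$, and the full sum $P_0$ differs from $P_j$ by one term. For $l>j$, the factors $g_l$ and $\chi_l$ are constant on the $j$-block, and so is $\psi_l'$ unless $l=j+1$. The product $\dot\alpha_l\psi_l$ varies there by at most $2^{j-l}$. Thus $P_j(\tau,x)-P_j(\tau,x_j)$ is bounded by an absolute constant, and so is $P_0$ once $b$ is fixed.

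The function $\Psi$ is continuous in $x$, since each term vanishes at the ends of its blocks. Its derivative in $x$ is the first coordinate of $P_0$. This gives the Lipschitz bound in $x$ and the bound $C_02^n$. Its derivative in $\tau$ is the second coordinate of $P_0$ plus $\sum_j\alpha_j\dot g_j\chi_j\psi_j$.

\emph{Remaining term.} Let $u_j(\tau)$ be the maximum of $2^j|\dot g_j|$ over the finitely many blocks and sign patterns. It is defined for almost every $\tau$. Differentiating the definitions gives
\[
u_j\le\frac Cb\sum_{l>j}2^{j-l}e_l(1+u_l),
\]
where $C$ is absolute and does not depend on $b$. Take $b\ge2C$. By induction $u_j\le\sum_{l>j}2^{j-l}e_l\le1$, and therefore $\sum_ju_j^2\le1$. The remaining term is at most $\sum_je_ju_j\le1$ in absolute value.
\end{proof}

We now prove the theorem. Choose the unit of time so that $\sum_ip_i\lambda_i=1$. We use two large integers $A$ and $A'$, chosen in this order and depending only on $\Lambda$, and an integer $n$ that is large in terms of them. The constants $C$ and $C'$ depend only on $\Lambda$. In Step 1 they do not depend on $A$ or $A'$.

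\emph{Step 1: separating the scales.} Let $T_j=A'n2^j$, and assume that $T_n\le3^n$. Fix a smooth probability density $K$ supported in $(0,1)$, and put $K_j(u)=K(u/T_j)/T_j$. Given $\xi_1,\xi_2,\ldots\in\mathbb R^m$, let $\xi(\tau)=\xi_r$ on $(r,r+1]$ and $\xi(\tau)=0$ for $\tau\le1$. Define
\[
X(\tau)=\int_0^\tau\xi,\qquad y_j=(K_{j-1}-K_j)*X,\qquad R=X-K_0*X.
\]
Collect the following quantities in a vector $F(\tau)$ of dimension $m(3n+2)$:
\[
T_j^{\,l-1/2}y_j^{(l)}\quad(1\le j\le n,\ l=0,1,2),\qquad T_0^{-1/2}R,\qquad T_n^{1/2}K_n*\xi.
\]
An entry on scale $j$ is the convolution of a coordinate of $\xi$ with a kernel bounded by $CT_j^{-1/2}\one_{[0,T_j]}$. The functions $T_j^{-1/2}\one_{[0,T_j]}$ have inner products $2^{-|j-j'|/2}$. So the inner product of $F(\tau)$ with a unit vector has the form $\sum_rb_r\cdot\xi_r$, where $\sum_r\|b_r\|^2\le C$ and $\|b_r\|\le C/\sqrt n$.

An excursion of the weather starts in mode $1$ and ends at its next return there. Let $Y$ list the times spent in the modes during an excursion. It has an exponential moment and mean $\zeta p$, where $\zeta$ is the mean length of an excursion. Let $Y_1,\dots,Y_{T_n}$ be independent copies. We claim that, for a suitable $A$ and with probability at least $1-C2^{-n}$,
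\begin{equation}\label{eq:good}
\sup_\tau\|F(\tau)\|\le A\sqrt n
\end{equation}
holds for every sequence obtained by extending an initial part of $(Y_r-\zeta p)$ with zeros.

Indeed, Chernoff's bound with parameter $\sqrt n/C'$ gives $\PP(\sum_rb_r\cdot\xi_r>A\sqrt n/4)\le\exp(Cn-An/C)$. Take a union bound over the initial parts, a $1/2$-net of the unit sphere, and a grid of mesh $7^{-n}$ in $[0,3T_n]$, outside which $F$ vanishes. These are at most $e^{Cn}$ events, and outside them $\|F\|\le A\sqrt n/2$ on the grid. Each entry of $F$ is Lipschitz with constant $C\sum_r|\xi_r|$. By Markov's inequality, $\sum_r|Y_r-\zeta p|\le6^n$ with probability at least $1-C2^{-n}$. This proves the claim for large $A$.

\emph{Step 2: stages.} Divide real time into stages $r=1,2,\dots$, grouped in batches of $T_n$ stages. Stage $r$ begins with an excursion, with occupation times $Y_r$. Normally the stage then ends, and we put $\xi_r=Y_r-\zeta p$. Suppose, however, that the terms of the current batch up to $r$, with zeros elsewhere, would violate (\ref{eq:good}). Then, for this stage and the rest of the batch, we put $\xi_r=0$ and add excursions to the stage until it contains time $\zeta p_i$ in each mode $i$.

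In either case, stage $r$ contains time at least $\zeta p_i+\xi_{ri}$ in mode $i$. The batches are independent and identically distributed, with mean duration at most $\zeta T_n(1+C2^{-n})$. Since $F(\tau)$ is linear in $\xi$ and involves at most two batches, the whole sequence always satisfies
\begin{equation}\label{eq:always}
\sup_\tau\|F(\tau)\|\le2A\sqrt n.
\end{equation}
At the start of stage $r$, the functions $y_j$ and their derivatives are known on $[0,r]$.

\emph{Step 3: one clock for each mode.} Fix $T$, and let $M\ge T$ be a multiple of $2^n$. Let $(J_z)_{z\ge1}$ be a stationary jump chain of the weather, so that $\PP(J_z=i)=p_i\lambda_i$. Let $E_z^i$ be independent unit exponential variables, independent of this chain. Let the $z$th sojourn of a simulated weather path have mode $J_z$ and length $d_z=E_z^{J_z}/\lambda_{J_z}$, and put $t_z=d_1+\dots+d_z$. We write $\tilde\E$ for expectation over the simulation, with the real weather held fixed. Note that $\tilde\E d_z=1$.

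For each $i$, apply Lemma~\ref{le:cut} to the variables $E_z^i$ and the functions $y_{ji}(T_0\,\cdot)/(2A\sqrt{nT_0})$. Its hypothesis follows from (\ref{eq:always}). Undoing the scaling gives a function $\Psi_i$ of mean zero whose average correlation with $E^i_z$ is $\sum_jy_{ji}$. Its Lipschitz constant is $2C_0A/\sqrt{A'}$ in $\tau$ and $2C_0A\sqrt{A'}\,n$ in $z$. Put
\[
\varphi(\tau,z)=(1-2^{-n/2})\zeta\tau+\sum_i\Psi_i(\tau,z)/p_i.
\]
If $A'$ is large, then
\begin{equation}\label{eq:phi}
\varphi(0,z)=0,\qquad \zeta/4\le\partial_\tau\varphi\le2\zeta,\qquad |\varphi(\tau,z+1)-\varphi(\tau,z)|\le Cn.
\end{equation}
We shall execute the plan for sojourn $z$ with cumulative weight $\varphi(\tau,z)$. The real time in mode $i$ that this requires is
\[
V_i(\tau)=\frac1M\sum_{z=1}^M\tilde\E\big[\varphi(\tau,z)\,d_z\one\{J_z=i\}\big]=(1-2^{-n/2})\zeta p_i\tau+\sum_jy_{ji}(\tau).
\]
Here the functions $\Psi_{i'}$ with $i'\ne i$ drop out, because they have mean zero and are independent of $E^i$ and of the jump chain. By (\ref{eq:phi}), $\zeta p_i/4\le\dot V_i\le2\zeta p_i$. The sum over $j$ telescopes, so
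\begin{equation}\label{eq:work}
V_i(\tau)=\zeta p_i\tau+X_i(\tau)-R_i(\tau)-\big[2^{-n/2}\zeta p_i\tau+K_n*X_i(\tau)\big].
\end{equation}
By (\ref{eq:always}), $|R_i|\le Cn$ and $\|K_n*\xi\|\le2A2^{-n/2}/\sqrt{A'}$. So the bracket is nondecreasing if $A'$ is large.

Give each mode a clock $N_i(t)$, starting at zero. During stage $r$, while $I(t)=i$ and $N_i<r$, advance $N_i$ so that $V_i(N_i)$ grows at unit rate. Otherwise keep it fixed. The backlog $Z_r=V_i(r)-V_i(N_i)$ at the end of stage $r$ satisfies
\[
Z_r\le\big(Z_{r-1}+V_i(r)-V_i(r-1)-\zeta p_i-\xi_{ri}\big)_+.
\]
Iterating, and using $V_i(r)-V_i(r')\le V_i(r+1)-V_i(r'+1)+2\zeta$ together with (\ref{eq:work}), we obtain
\[
Z_r\le\max_{0\le r'\le r}\big[V_i(r)-V_i(r')-\zeta p_i(r-r')-X_i(r+1)+X_i(r'+1)\big]\le2\zeta+2\sup|R_i|\le Cn.
\]
Hence $r-Cn\le N_i\le r$ throughout stage $r$.

Put $\Phi_t(z)=\varphi(N_{J_z}(t),z)$ and $h_t(z)=\partial_t\Phi_t(z)$ for $z\le M$, and put $\Phi_t(M+1)=0$. With $\bar h=8/\min_ip_i$, we have
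\begin{equation}\label{eq:h}
0\le h_t(z)\le\bar h\,\one\{J_z=I(t)\},\qquad \frac1M\sum_z\tilde\E[h_t(z)d_z]=\frac d{dt}\sum_iV_i(N_i)\le1.
\end{equation}
By (\ref{eq:phi}) and the bound on the clocks, there is a number $B\le Cn$ such that
\[
g_t(z)=B+\Phi_t(z)-\Phi_t(z+1)\ge0\qquad\text{for all }t\text{ and }1\le z\le M.
\]

\emph{Step 4: the schedule.} Let $a$ be stabilizable in $\N$ with infinite horizon. Let $(\tilde q,\tilde f,\tilde D)$ be the schedule of Proposition~\ref{pr:schedule}(i) under the simulated weather, with its seed included in $\tilde\E$. Define a state and movement flows by
\[
q(t)=\frac1M\tilde\E\Big[\sum_{z=1}^Mg_t(z)\tilde q(t_z)+\bar h\int_0^{t_M}\tilde q\Big],\qquad
f(t)=\frac1M\tilde\E\Big[\sum_{z=1}^Mh_t(z)\int_{t_{z-1}}^{t_z}\tilde f\Big].
\]
They depend only on the real weather up to time $t$. Since $\tilde q(0)=0$, summation by parts gives $\dot q=M^{-1}\tilde\E\sum_zh_t(z)(\tilde q(t_z)-\tilde q(t_{z-1}))$. So (\ref{eq:dyn}) holds on every link.

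The capacity constraints, including those of the origins, follow from (\ref{eq:h}). The sending constraints follow from $h_t\le\bar h$ and $g_t\ge0$. For $t\le T$, the state $q(t)$ is a nonnegative combination of states of $\N$, with total weight
\[
s'=B+\bar h+\tilde\E\Phi_t(1)/M\le B+2\bar h.
\]
Each of these states has nonnegative free space, and $h_t\le\bar h$. So the flow into $e$ is at most $w_e(s'\theta_e-\sum_kq_e^k)$. We therefore have a schedule with horizon $0$ in $s\N$ whenever $s\ge B+2\bar h$, and this threshold is at most $Cn$.

\emph{Step 5: throughput.} Let $r(T)$ be the stage in progress at time $T$. Then $\Phi_T(z)\ge(1-2^{-n/2})\zeta\,r(T)-Cn2^n$ for all $z\le M$. Hence
\[
D_k(T)\ge\big((1-2^{-n/2})\zeta\,r(T)-Cn2^n\big)\,\tilde\E\tilde D_k(t_M)/M.
\]
As $T\to\infty$ we have $M\to\infty$ and $t_M/M\to1$, so $\liminf\tilde\E\tilde D_k(t_M)/M\ge a_k$. The renewal theorem for the batches now gives
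\[
\liminf_{T\to\infty}\frac{\E D_k(T)}T\ge\frac{1-2^{-n/2}}{1+C2^{-n}}\,a_k.
\]
Take $n=\lceil C'\log(1/\varepsilon)\rceil$ with $C'$ large, and apply Proposition~\ref{pr:schedule}(ii) to $s\N$.

\subsection{Proof of Theorem~\ref{th:storage}(ii)}\label{ap:lower}

Use the corridor in which $\preceq$ is equality, $v=w=c=1$ and $\theta=2$. Take $S\ge1/\varepsilon$. Take $\gamma$ so small that a letter $W_r$ is a singleton with probability at least $1-\varepsilon$. Finally take $N\ge2^{m+1}$ large enough for Proposition~\ref{pr:corridor}. The links of $s\N$ then hold at most $3sS$ vehicles. Below, $C$ and $c_1$ depend only on $\Lambda$.

If the inclusion in the theorem holds, then the inflow $(1-\varepsilon)^3P(W)$ is stabilizable in $s\N$ with horizon $L$. Consider the schedule of Proposition~\ref{pr:schedule}(i) on $[0,U]$, where $U$ is a large power of two, with the tagged vehicles of Appendix~\ref{ap:value}. Attach to each vehicle a two-sided stationary weather path $J$, drawn conditionally on its word and independently of everything else. Put
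\[
g(i)=\one\{i=1\}-p_1,\qquad B(x)=\int_0^xg(J(u))\,du.
\]
Let $z(t)\in[0,S]$ be $\delta$ times the number of gates that the vehicle has left by time $t$.

For a quantity $Y$ attached to vehicles, let $[Y]$ be its integral over the fluid admitted by time $U$, averaged over trajectories and attached paths, given the weather and the seed. Put $\langle Y\rangle=\E[Y]/U$, the expectation of this integral divided by $U$. For large $U$ we have $\E D_W(U)\le UP(W)$ for all $W$. So the law of $J$ under $\langle\cdot\rangle$ is dominated by the stationary law. If $\vartheta$ is the time that a vehicle spends in the corridor before time $U$, the storage bound gives $\langle\vartheta\rangle\le3sS$.

\emph{Step 1: the vehicles track the weather.} Let $\Xi(t)=[B(z(t))]/S$. Let $u(t)\le1$ be the outflow of gate $\{I(t)\}$, averaged over the units. Let $u'(t)$ be the total outflow of the gates that are not singletons, averaged in the same way. Leaving gate $\{i\}$ is possible only in mode $i$, and it changes $B(z)$ by $\delta g(i)$. Leaving any other gate changes $B(z)$ by at most $\delta$. Hence $|\dot\Xi-g(I)|\le1-u+u'$. For large $U$ we have $\E\int_0^Uu'\le\varepsilon U$ and $\E\int_0^U(u+u')\ge(1-4\varepsilon)U$. Therefore
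\begin{equation}\label{eq:track}
\E\int_0^U|\dot\Xi-g(I)|\,dt\le6\varepsilon U.
\end{equation}

\emph{Step 2: tracking requires changes of speed.} Let $\Delta=[t,t+T]\subseteq[0,U]$ be a dyadic interval, of length $|\Delta|=T$, with halves $\Delta_-$ and $\Delta_+$ and midpoint $t'$. For each vehicle define
\[
x_\Delta=z(t+T)-z(t),\qquad d_\Delta=|x_{\Delta_-}-x_{\Delta_+}|/x_\Delta,
\]
with $d_\Delta=0$ if $x_\Delta=0$. Let $o_\Delta$ be the oscillation of $B$ on $[z(t),z(t)+2x_\Delta]$. Let $b_\Delta$ be the mean of $B$ on $[z(t),z(t+T)]$, and let $\hat b_\Delta$ be its mean on $[z(t'),z(t')+x_{\Delta_-}]$. The mean on a single point is the value there. Comparing the weights in these means gives
\[
\big|b_\Delta-\tfrac12(b_{\Delta_-}+b_{\Delta_+})\big|\le\tfrac12d_\Delta o_\Delta,\qquad |\hat b_\Delta-b_{\Delta_+}|\le2d_\Delta o_\Delta.
\]
Apply the first inequality to all dyadic subintervals of $\Delta_+$. Since $z$ has finitely many jumps, we obtain
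\begin{equation}\label{eq:predict}
\Big|\frac2T\int_{\Delta_+}B(z(\tau))\,d\tau-\hat b_\Delta\Big|\le2\sum_{\Delta'\subseteq\Delta}\frac{|\Delta'|}T\,d_{\Delta'}o_{\Delta'}.
\end{equation}

Both $[\hat b_\Delta]$ and $\Xi(t')$ are determined by the seed and the weather up to time $t'+L$. Given this information, the average of $\int_{t'}^\tau g(I)$ over $\tau\in\Delta_+$ is asymptotically normal with variance proportional to $T$. This is the functional central limit theorem for a finite irreducible chain, whose variance is positive because $g$ is not constant. So there is $T_0=T_0(\Lambda,L)$ such that, for $T\ge T_0$, this average has mean distance at least $c_1\sqrt T$ from every variable determined by that information.

Sum over the $U/T$ intervals of length $T$, and use (\ref{eq:track}) and (\ref{eq:predict}). With
\[
\mathcal E_T=\Big\langle\sum_{|\Delta|=T}\sqrt T\,d_\Delta o_\Delta\Big\rangle,
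\]
we find that, for small $\varepsilon$ and every power of two $T\in[T_0,1/\varepsilon]$,
\begin{equation}\label{eq:each}
\sum_{T'\le T}\sqrt{T'/T}\,\mathcal E_{T'}\ \ge\ \frac S2\big(c_1-6\varepsilon\sqrt T\big)\ \ge\ \frac{c_1S}4.
\end{equation}
Here and below, lengths range over all integer powers of two.

\emph{Step 3: storage limits changes of speed.} By Cauchy--Schwarz, $\mathcal E_T^2\le\mathcal F_T\mathcal G_T$, where
\[
\mathcal F_T=\Big\langle\sum_{|\Delta|=T}\sqrt{Tx_\Delta}\,d_\Delta^2\Big\rangle,\qquad
\mathcal G_T=\Big\langle\sum_{|\Delta|=T}\sqrt{Tx_\Delta}\,\frac{o_\Delta^2}{x_\Delta}\Big\rangle.
\]
The sums include only intervals with $x_\Delta>0$. A vehicle has at most $\vartheta/T+2$ of them, and $\langle\vartheta+2T\rangle\le5sS$ for $T\le1/\varepsilon$.

Since $\frac12(\sqrt{1+d}+\sqrt{1-d})\le1-d^2/8$ on $[0,1]$, we have
\[
\tfrac18\sqrt{Tx_\Delta}\,d_\Delta^2\le\sqrt{Tx_\Delta}-\sqrt{Tx_{\Delta_-}/2}-\sqrt{Tx_{\Delta_+}/2}.
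\]
The right side telescopes over the scales. Applying Cauchy--Schwarz on the largest scale gives
\begin{equation}\label{eq:F}
\sum_{T\le1/\varepsilon}\mathcal F_T\le8\sqrt{5s}\,S.
\end{equation}

To bound $\mathcal G_T$, put $x_*=T/s$ and $\nu(x)=\min\{x/x_*,\,x_*/x\}^{1/2}$. For all $x>0$ and $\omega\ge0$,
\begin{equation}\label{eq:young}
\sqrt{Tx}\,\omega^2\le\sqrt s\,\big(x_*+x\,\nu(x)(1+\omega^8)\big).
\end{equation}
For $x\ge x_*$ this follows from $\omega^2\le1+\omega^8$. For $x\le x_*$, use $y\le1+y^4$ with $y=\sqrt{x/x_*}\,\omega^2$. Define
\[
\Omega(y)=\sup_{x>0}\ \nu(x)\Big(1+x^{-4}\big(\operatorname*{osc}_{[y-2x,\,y+2x]}B\big)^8\Big).
\]
The eighth moment of this oscillation is at most $Cx^4$. For $x\le1$ this holds because $|g|\le1$. For $x\ge1$ it follows from Burkholder's inequality, since Poisson's equation writes $B$ as a martingale with bounded jumps and jump rates plus a bounded term. Summing over dyadic values of $x$ shows that $\Omega(y)$ has mean at most $C$ under the stationary law, uniformly in $x_*$.

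Apply (\ref{eq:young}) with $x=x_\Delta$ and $\omega=o_\Delta/\sqrt{x_\Delta}$. The term $x\nu(x)(1+\omega^8)$ is at most the integral of $\Omega$ over $[z(t),z(t+T)]$, and these intervals do not overlap. Hence, for $T\le1/\varepsilon$,
\begin{equation}\label{eq:G}
\mathcal G_T\le\sqrt s\,\Big\langle\frac{\vartheta+2T}s+\int_0^S\Omega\Big\rangle\le C\sqrt s\,S.
\end{equation}

By (\ref{eq:F}) and (\ref{eq:G}), $\sum_{T\le1/\varepsilon}\mathcal E_T^2\le CsS^2$. The left side of (\ref{eq:each}) is the convolution of $\mathcal E$ with a summable geometric sequence, so the sum of its squares is also at most $CsS^2$. For small $\varepsilon$, (\ref{eq:each}) holds for at least $\frac12\log_2(1/\varepsilon)$ values of $T$. Therefore $\frac12\log_2(1/\varepsilon)\,(c_1S/4)^2\le CsS^2$, which gives $s\ge C_2\log(1/\varepsilon)$.

\end{document}
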